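# Maximum-weight Stable Matchings: A Short Proof of the Chen–Ding–Hu–Zang Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ding, Hu and Zang proved that, for a finite simple graph with strict preferences, Rothblum's stable matching system is totally dual integral if and only if it defines an integral polytope, if and only if the first phase of Irving's algorithm leaves a bipartite graph. In this case they also found, for any integral weights, a maximum-weight stable matching and an integral optimal dual solution in $O(m^2\log m)$ time, where $m$ is the number of edges. Their proof rests on a theorem of Király and Pap, and through it on the theory of rotations. We give a short proof of the whole result that uses neither. For each edge left by the first phase, one run of the Gale–Shapley algorithm shows that one of the two dual constraints of that edge can be dropped. What remains is solved by a single minimum flow computation. The theorems of Rothblum and of Király and Pap follow as special cases.

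**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Stable matching, total dual integrality, integral polytope, minimum flow, polynomial-time algorithm.

## 1 Introduction

A *preference system* $(G,\prec)$ consists of a finite simple graph $G=(V,E)$ and, for each vertex $v$, a strict linear order $\prec_v$ on the set $\delta(v)$ of edges at $v$. We read $e\prec_v h$ as "$v$ prefers $e$ to $h$". An edge $e$ *dominates* an edge $h$ if $e\preceq_v h$ at a common end $v$; in particular, $e$ dominates itself. A matching is *stable* if its edges together dominate all of $E$. Subgraphs inherit the preferences of $G$. Gale and Shapley [8] showed that stable matchings exist when $G$ is bipartite, and Irving [11] showed how to decide their existence efficiently in general. Finding one of maximum weight is NP-hard in general (Feder [5]).

The polyhedral study of this problem began with Vande Vate [19] and Rothblum [17], and was carried over to nonbipartite graphs by Abeledo and Rothblum [1]. Write $\varphi(e)$ for the set of edges dominating $e$, write $\psi(e)$ for the set of edges that $e$ dominates, and put $x(S)=\sum_{i\in S}x(i)$. The *Rothblum system* $\pi(G,\prec)$ is

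$$x(\delta(v))\le 1\quad(v\in V),\qquad x(\varphi(e))\ge 1\quad(e\in E),\qquad x\ge 0.\tag{1.1}$$

Its solution set is denoted by $FSM(G,\prec)$. Its integral solutions are the incidence vectors of the stable matchings, and their convex hull is denoted by $SM(G,\prec)$.

Fix $w\in\mathbb Z^E$. For $y\in\mathbb R^V$ and $z\in\mathbb R^E$, define the *cost* of $(y,z)$ to be $y(V)-z(E)$, and the *surplus* of an edge $uv$ to be

$$\sigma(uv)=y(u)+y(v)-z(\psi(uv))-w(uv).$$

The dual of maximizing $w^Tx$ over (1.1) is to minimize the cost subject to

$$y\ge0,\qquad z\ge0,\qquad \sigma\ge0.\tag{1.2}$$

An integral solution of (1.2) is a *stable cover*. The system $\pi(G,\prec)$ is *totally dual integral* (TDI) if the dual has an integral optimal solution for every integral $w$ with finite optimum.

**Theorem 1.1** (Rothblum [17]; Király–Pap [13]) *If $G$ is bipartite, then $SM(G,\prec)=FSM(G,\prec)$ and $\pi(G,\prec)$ is TDI.*

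Chen, Ding, Hu and Zang [3] determined exactly when these conclusions hold. Their answer involves the following procedure.

**Phase 1 of Irving's algorithm.** All vertices start out *free*. While some free vertex $u$ has an edge left, $u$ *proposes* along its best remaining edge $uv$ and ceases to be free. The vertex $v$ now *holds* this proposal, and the vertex whose proposal it held before, if any, becomes free. Every remaining edge that $v$ ranks below $uv$ is deleted.

Let $H$ be the spanning subgraph of surviving edges. The system $(H,\prec)$ is the *representation* of $(G,\prec)$. It does not depend on the order of the proposals [10, Lemma 4.2.1], and our arguments apply to any one execution.

A cycle has *cyclic preference* if each of its edges is the better of the two cycle edges at one end and the worse at the other. Let $\mathcal C$ be a family of pairwise vertex-disjoint vertices, edges, and cycles with cyclic preference that together cover $V$. Let $E(\mathcal C)$ be the set of edges occurring in $\mathcal C$. Define $x_{\mathcal C}$ to be $1$ on the single edges of $\mathcal C$, $1/2$ on the edges of its cycles, and $0$ elsewhere. Then $\mathcal C$ is a *semistable partition* if $x_{\mathcal C}\in FSM(G,\prec)$. Let $G_{\mathcal C}$ be the graph formed by the edges $e\in E$ such that, at each end $v$ of $e$, we have $h\preceq_v e\preceq_v h'$ for some $h,h'\in E(\mathcal C)$.

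**Theorem 1.2** (Chen–Ding–Hu–Zang [3, Theorem 1.5]) *For a preference system $(G,\prec)$ with representation $(H,\prec)$, the following are equivalent:*

*(i) $H$ is bipartite;*

*(ii) $G_{\mathcal C}$ is bipartite for every semistable partition $\mathcal C$;*

*(iii) $SM(G,\prec)=FSM(G,\prec)$;*

*(iv) $\pi(G,\prec)$ is TDI.*

*If they hold, then for every $w\in\mathbb Z^E$ a maximum-weight stable matching and a minimum-cost stable cover can be found in $O(m^2\log m)$ time, where $m=|E|$.*

Running times count arithmetic operations at unit cost and disregard isolated vertices of $G$. The purpose of this paper is to give a short proof of Theorem 1.2. Three remarks relate it to earlier work.

First, the difficulty lies in (i)⇒(iv) and the algorithm. In [3] both are reduced to the work of Király and Pap [13], which builds on the rotation structure of stable matchings [10, 12]. Xiao [20] recently obtained Theorem 1.1 from a more general result on kernels. His argument establishes integrality first, using the rounding of Teo and Sethuraman [18] and a minimal counterexample. It then derives total dual integrality by a peeling argument, certificates for constant objectives, and an induction on vanishing coordinates. The elementary proof of Könemann, Pashkovich and Toth [14] gives only the integrality part of Theorem 1.1. The box-TDI strengthening of Barbato and Lancini [2] uses both rotations and [13].

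Second, our proof assumes no part of Theorem 1.1 and no structure theory of stable matchings. Each edge $e$ of $H$ contributes two constraints to (1.2), namely $z(e)\ge0$ and $\sigma(e)\ge0$. A parity argument (Lemma 3.2) produces a stable matching with which one of the two can be restored at no cost (Lemma 3.3). That constraint may therefore be dropped. One minimum flow then solves the relaxed dual, and its cut is an optimal stable matching (Lemma 3.4). Integrality, total dual integrality and the running time are thus obtained together.

Third, several ingredients have earlier sources.

- Lemma 2.4 is standard [10], and Lemmas 2.5 and 3.1 are shortened forms of arguments in [3].
- The shift in Lemma 3.3, its use in reverse order on deleted edges, and the idea of adding dual solutions of cost zero are also from [3], where the last is credited to a referee.
- The use of stable matchings as dual solutions goes back to Roth, Rothblum and Vande Vate [16].
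- Truncating a preference list is a classical device, akin to the breakmarriage operation of McVitie and Wilson [15].
- Our network lays out the lists of the two sides in opposite directions, as in [18]. It is related to the prefix graph of [20] and to the rotation-free network of Fleiner, Frank and Király [6], whose finite cuts are the stable matchings. The network of [6] is built using the lattice of stable matchings; in ours, the flows translate directly into the variables $y$ and $z$.

## 2 Preliminaries

Besides weak LP duality, we use three classical results.

**Theorem 2.1** (Gale–Shapley [8]; see [10, Chapter 1]) *A bipartite preference system with $m$ edges has a stable matching, and one can be found in $O(m)$ time.*

**Theorem 2.2** (Edmonds–Giles [4]) *A polytope defined by a TDI system with integral right-hand side has integral vertices.*

Consider a digraph with source $s$ and sink $t$ in which each arc either has an integral lower bound or is *unrestricted*. There are no upper bounds. A *flow* is an integral function on the arcs, possibly taking negative values, that respects the lower bounds and is conserved at every node other than $s$ and $t$. Its *value* is the net amount entering $t$.

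**Theorem 2.3** (Ford–Fulkerson [7], Goldberg–Tarjan [9]) *Suppose the digraph has at most $k$ nodes and arcs, some flow is given, and the values of flows are bounded below. Then in $O(k^2\log k)$ time one can find a flow $g$ and a node set $S$, with $s\in S$ and $t\notin S$, such that no arc enters $S$, no unrestricted arc leaves $S$, and $g$ equals the lower bound on every arc leaving $S$.*

This is the max-flow min-cut theorem in another form. Augment the given flow by a maximum flow from $t$ to $s$ in its residual network, and let $S$ consist of the nodes that are then unreachable from $t$ in the residual network.

We turn to the representation. Let $W$ be the set of non-isolated vertices of $H$. For $v\in W$, let $f(v)$ and $l(v)$ be the neighbors of $v$ along its best and worst edges in $H$.

**Lemma 2.4** *Phase 1 makes at most $2m$ proposals, and the following hold:*

*(i) $f$ is a permutation of $W$ with inverse $l$;*

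*(ii) every vertex of $W$ receives a proposal;*

*(iii) every edge $e\in E-E(H)$ has an end $v\in W$ with $vl(v)\prec_v e$.*

**Proof.** After $u$ proposes to $v$, the edge $uv$ is the best remaining edge at $u$ and the worst at $v$. Being best at $u$, it cannot be deleted by a proposal to $u$. So it stays until $v$ receives another proposal, which comes along a better edge, deletes $uv$, and frees $u$. Hence no vertex proposes twice along the same edge, which gives the bound $2m$.

It also follows that a vertex $v$ that ever receives a proposal ends up holding one along an edge of $H$. Thus $v\in W$, and the edges deleted by proposals to $v$ rank below all surviving edges at $v$. This proves (iii).

At the end no $u\in W$ is free, so $f(u)$ holds the proposal of $u$, and $l(f(u))=u$. Hence $f\colon W\to W$ is injective, and (i) and (ii) follow. ∎

**Lemma 2.5** *There is a semistable partition $\mathcal C$ with $E(G_{\mathcal C})=E(H)$. In particular, $FSM(G,\prec)\neq\emptyset$.*

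**Proof.** By Lemma 2.4(i), each orbit of $f$ traces out either an edge or a cycle with cyclic preference. Let $\mathcal C$ consist of these and the vertices of $V-W$. The edges of $E(\mathcal C)$ at $v\in W$ are $vf(v)$ and $vl(v)$, and $x_{\mathcal C}(\delta(v))=1$. Lemma 2.4(iii) now gives $E(G_{\mathcal C})=E(H)$.

It remains to check that $x_{\mathcal C}(\varphi(e))\ge1$ for each $e=uv\in E$. This is clear if $e$ has an end in $W$, say $v$, with $vl(v)\preceq_v e$. Otherwise $e$ lies in $H$ and is last at neither end, so it is first at neither end by Lemma 2.4(i). Then $uf(u)$ and $vf(v)$ are distinct edges of $\varphi(e)$, each with value at least $1/2$. ∎

Call a matching *full* if it is a stable matching of $(H,\prec)$ and covers $W$. By Lemma 2.4(iii), a full matching is also stable in $(G,\prec)$.

## 3 Proof of the Theorem

The proof consists of four lemmas. The first gives (iii)⇒(ii).

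**Lemma 3.1** *If $SM(G,\prec)=FSM(G,\prec)$, then $G_{\mathcal C}$ is bipartite for every semistable partition $\mathcal C$.*

**Proof.** Write $x_{\mathcal C}$ as a convex combination of stable matchings with positive coefficients, and let $M$ be one of them. Every inequality of (1.1) that is tight at $x_{\mathcal C}$ is tight at $M$. In particular, $M\subseteq E(\mathcal C)$.

Each single edge of $\mathcal C$ is a component of $G_{\mathcal C}$, and every other edge $uv$ of $G_{\mathcal C}$ has both ends on cycles of $\mathcal C$. For a vertex $v$ on a cycle, let $c(v)$ be the better of its two cycle edges. The map $c$ is injective, by cyclic preference.

Both $c(u)$ and $c(v)$ dominate $uv$. The worse cycle edge at $u$ dominates $uv$ only if it equals $uv$, and then it is $c(v)$. The same holds with $u$ and $v$ exchanged. Therefore $\varphi(uv)\cap E(\mathcal C)=\{c(u),c(v)\}$, and $x_{\mathcal C}(\varphi(uv))=1$. So exactly one of $c(u)$ and $c(v)$ lies in $M$. Coloring each cycle vertex $v$ according to whether $c(v)\in M$ shows that $G_{\mathcal C}$ is bipartite. ∎

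In the next three lemmas we assume that $H$ is bipartite, and we fix color classes $A$ and $B$ partitioning $W$. An edge of $H$ written as $ab$ always has $a\in A$ and $b\in B$. The permutation $f$ interchanges $A$ and $B$, so $|W|$ is even.

**Lemma 3.2** *For every edge $e=ab$ of $H$, one can find in $O(m)$ time a full matching $M_e$ such that either $e\in M_e$, or both $a$ and $b$ prefer their edges in $M_e$ to $e$.*

**Proof.** Remove from $H$ the edges that $a$ or $b$ ranks below $e$. Let $M_e$ be a stable matching of what remains, given by Theorem 2.1.

Let $v\in W-\{a,b\}$. The edge $vl(v)$ is first at $l(v)$, so it was not removed, and every remaining edge that dominates it contains $v$. Hence $M_e$ covers $v$. Since $M_e$ dominates $e$, it covers at least one of $a$ and $b$. As $|W|$ is even, it covers both.

The edges of $M_e$ at $a$ and $b$ were not removed, so each is at least as good as $e$ at that vertex. They therefore dominate all removed edges, and $M_e$ is as required. ∎

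Fix these matchings, and put

$$E_1=\{e\in E(H): e\in M_e\},\qquad E_0=E(H)-E_1 .$$

Call an integral pair $(y,z)$ a *precover* if $y$ vanishes outside $W$, $z$ vanishes outside $E(H)$, and

$$\sigma(e)\ge0\quad(e\in E_1),\qquad z(e)\ge0\quad(e\in E_0).$$

Thus a precover is asked to satisfy only one inequality for each edge of $H$.

**Lemma 3.3** *Every precover can be turned into a stable cover of the same cost in $O(m^2)$ time.*

**Proof.** For $uv\in E$, a *shift* at the ordered pair $(u,v)$ adds $1$ to both $y(v)$ and $z(uv)$. It preserves the cost and lowers no entry of $y$ or $z$. It adds $1$ to the surplus of every edge at $v$ and subtracts $1$ from the surplus of every edge dominating $uv$. The net effect is as follows.

(1) *A shift at $(u,v)$ raises $\sigma$ by $1$ on the edges that $v$ ranks below $uv$, lowers $\sigma$ by $1$ on the edges that $u$ ranks above $uv$, and changes no other surplus.*

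We first repair the edges of $H$. To *apply* a full matching $M$ is to shift at $(a,b)$ once for every edge $ab\in M$. By (1), an edge $a'b'$ of $H$ then loses a unit of surplus if $a'$ prefers it to its edge in $M$. It gains a unit if $b'$ prefers its edge in $M$ to $a'b'$. Since $M$ is stable, every loss is accompanied by a gain, so no surplus in $H$ decreases.

Moreover, applying $M_e$ raises $z(e)$ by $1$ if $e\in E_1$, and by Lemma 3.2 it raises $\sigma(e)$ by $1$ if $e\in E_0$. For each $e\in E(H)$ in turn, apply $M_e$ exactly $\max\{0,-z(e),-\sigma(e)\}$ times. We obtain:

(2) *$z\ge0$ on $E$, and $\sigma\ge0$ on $E(H)$.*

Next go through the proposals of Phase 1 from last to first. For a proposal from $u$ to $v$, shift at $(u,v)$ until $y(v)\ge0$ and $\sigma\ge0$ on all edges deleted by this proposal. This is possible by (1), since $v$ ranks those edges below $uv$. The only surpluses that decrease belong to edges that $u$ ranks above $uv$. These edges were deleted by earlier proposals, which are still to be treated.

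So (2) is preserved, and at the end $\sigma\ge0$ on all of $E$. Also $y\ge0$, because $y$ started at zero outside $W$ and every vertex of $W$ receives a proposal (Lemma 2.4(ii)).

There are at most $3m$ steps, one for each edge of $H$ and one for each proposal. In each step all repetitions are carried out at once, and the surpluses are recomputed in $O(m)$ time from partial sums of $z$ along the preference lists. ∎

**Lemma 3.4** *Given $E_0$ and $E_1$, one can find in $O(m^2\log m)$ time a full matching $M$ and a precover of cost $w(M)$.*

**Proof.** Build a digraph from internally disjoint $s$–$t$ paths $P_v$, one for each $v\in W$. The path $P_v$ consists of an initial arc, then one arc $e_v$ for each edge $e$ of $H$ at $v$, and then a final arc. The arcs $e_v$ are ordered from worst to best if $v\in A$, and from best to worst if $v\in B$.

For each edge $e=ab$ of $H$, add two arcs called *rungs*: $e^-$ from the tail of $e_a$ to the tail of $e_b$, and $e^+$ from the head of $e_a$ to the head of $e_b$. Impose the lower bounds

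$$g(e_a)\ge w(e),\quad g(e_b)\ge0\qquad(e\in E_1),$$

$$g(e^-)\ge0,\quad g(e^+)\ge0\qquad(e\in E_0),$$

and leave all other arcs unrestricted. The digraph has $O(m)$ nodes and arcs.

(1) *Every flow $g$ yields a precover whose cost is the value of $g$.*

For $a\in A$, let $y(a)$ be the flow on the initial arc of $P_a$. For $b\in B$, let $y(b)$ be the flow on the final arc of $P_b$. For $e\in E(H)$, let $z(e)=g(e^-)+g(e^+)$. Set all other entries to zero. For an edge $e=ab$ of $H$, conservation along $P_a$ before $e_a$ and along $P_b$ after $e_b$ gives

$$g(e_a)=y(a)-z(\{h: e\prec_a h\})-g(e^-),$$

$$g(e_b)=y(b)-z(\{h: e\prec_b h\})-g(e^+).$$

Adding these, we get $g(e_a)+g(e_b)=y(a)+y(b)-z(\psi(e))$. The lower bounds therefore make $(y,z)$ a precover. The final arc of $P_a$ carries $y(a)-z(\delta(a))$, and that of $P_b$ carries $y(b)$. So the value of $g$ is $y(V)-z(E)$, and (1) holds.

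Sending $\max_e|w(e)|$ units along each $P_a$ with $a\in A$ gives a flow. By (1), Lemma 3.3 and weak duality, every flow has value at least $w^Tx$, for any fixed $x$ in the nonempty set $FSM(G,\prec)$. Hence Theorem 2.3 applies. Let $g$ and $S$ be as it provides, and let $M$ be the set of edges $e=ab$ of $H$ such that $e_a$ leaves $S$.

(2) *$M$ is a matching covering $W$, and $g$ has value $w(M)$.*

No arc enters $S$, so each path $P_v$ leaves $S$ exactly once. It does so by an arc with a lower bound, that is, by an arc $e_v$ with $e\in E_1$. The rungs of an edge $e=ab\in E_1$ are unrestricted, so they neither enter nor leave $S$. Hence $e_a$ leaves $S$ if and only if $e_b$ does. It follows that each $v\in W$ lies on exactly one edge of $M$, namely the one at which $P_v$ leaves $S$.

The value of $g$ is the sum of the lower bounds on the arcs leaving $S$. The arcs $e_a$ contribute $w(M)$, and all others contribute zero. This proves (2).

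(3) *$M$ is stable in $(H,\prec)$.*

Suppose both ends of an edge $e=ab$ of $H$ prefer $e$ to their edges in $M$. By the way the paths are ordered, $P_a$ leaves $S$ before it reaches $e_a$, while $P_b$ leaves $S$ only after $e_b$. Then the rung $e^-$ enters $S$, a contradiction.

The lemma follows from (1)–(3). ∎

The three constructions combine into the following algorithm.

---

**Algorithm 3.5** MAXIMUM-WEIGHT STABLE MATCHING AND MINIMUM-COST STABLE COVER

**Input:** A preference system $(G,\prec)$ whose representation is bipartite, and $w\in\mathbb Z^E$.

**Output:** A stable matching $M$ and a stable cover $(y,z)$ of cost $w(M)$.

1. Run Phase 1, recording the proposals and the edges that each one deletes.
2. Compute $M_e$ for every $e\in E(H)$, and hence $E_0$ and $E_1$ (Lemma 3.2).
3. Compute a minimum flow, and read off $M$ and a precover (Lemma 3.4).
4. Turn the precover into a stable cover $(y,z)$ (Lemma 3.3).

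---

**Proof of Theorem 1.2.** Assume (i), and let $w\in\mathbb Z^E$. Algorithm 3.5 returns a full matching $M$, which is stable in $(G,\prec)$, and a stable cover of cost $w(M)$. By weak duality, they are optimal solutions of the linear program and its dual. This proves (iv), and shows that $M$ has maximum weight and the cover has minimum cost. Steps 1, 2 and 4 take $O(m^2)$ time, and step 3 takes $O(m^2\log m)$ time.

Finally, (iv)⇒(iii) follows from Theorem 2.2, (iii)⇒(ii) is Lemma 3.1, and (ii)⇒(i) follows from Lemma 2.5. ∎

If $G$ is bipartite, then so is its subgraph $H$. Hence Theorem 1.1 has been proved as well.
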